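\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{instance}{Instance}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbf{X}}

\title{On Competitive Equilibria and Groupwise Fair Allocations\\ with Personalized Bi-Valued Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods to agents with \emph{personalized bi-valued submodular utilities}: every marginal value of agent $i$ is $a_i$ or $b_i$, where $a_i>b_i>0$. This class contains the additive utilities studied by Jin and Tao. We write $r_i=a_i/b_i$ for the ratio of agent $i$.

When all ratios are integers, we prove three exact existence results for any number of agents and goods. First, there is a Pareto-optimal allocation that gives every agent her \emph{groupwise maximin share} (GMMS), and it can be computed in polynomial time. Second, a \emph{competitive equilibrium} exists for every positive budget vector outside finitely many hyperplanes. Third, for every initial allocation, the \emph{weak core} contains a Pareto-optimal allocation. All three follow from one market-clearing theorem, which holds for arbitrary ratios.

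For arbitrary ratios, our algorithm remains Pareto-optimal and misses the GMMS of agent $i$ by less than $b_i$. Some loss is unavoidable. For additive utilities with a common ratio $r\in(1,2)$, we show that Pareto-optimality is always compatible with groupwise, or even pairwise, maximin shares if and only if $1/(r-1)$ is an integer.
\end{abstract}

\section{Introduction}
\label{sec:intro}
For divisible goods, a competitive equilibrium delivers efficiency and fairness together. It is Pareto-optimal, it is envy-free when budgets are equal, and it is stable against coalitions when budgets come from endowments. For indivisible goods an equilibrium may not exist, and these guarantees are usually pursued separately and approximately. In this paper we identify a class of utilities for which the market approach gives exact guarantees with indivisible goods.

\paragraph{Maximin shares and their strengthenings.}
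The \emph{maximin share} (MMS) of an agent is the utility she can secure by dividing the goods into $n$ bundles and taking the worst~\cite{Budish}. The \emph{pairwise maximin share} (PMMS) applies this test to the goods held by her and any one other agent~\cite{CKMPSW}. The \emph{groupwise maximin share} (GMMS) applies it to every group that contains her~\cite{BBKN}. GMMS implies MMS and PMMS, and for positive marginal values it also implies envy-freeness up to any good (EFX). GMMS allocations exist for identical and for binary additive utilities~\cite{BBKN}. For general additive utilities, even PMMS allocations may fail to exist~\cite{Aziz}.

\paragraph{Markets with indivisible goods.}
Two agents with equal budgets and a single good have no competitive equilibrium, but any perturbation of the budgets restores one. Babaioff, Nisan and Talgam-Cohen~\cite{BNT} asked when equilibria exist for \emph{generic} budgets, and proved existence in several cases with two additive agents. Generic existence fails for general monotone preferences~\cite{SH}. Budish's theorem~\cite{Budish} covers all preferences, but clears the market only approximately. The core of an exchange economy with indivisible goods may likewise be empty~\cite{EGL}.

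\paragraph{Personalized bi-valued utilities.}
Jin and Tao~\cite{JT} studied additive utilities in which agent $i$ values each good at $a_i$ or $b_i$. They showed that Pareto-optimality is easy to test if the ratios $r_i=a_i/b_i$ are integers, and coNP-complete to test in general. They also proved that EFX allocations exist and asked whether Pareto-optimality can be added, which Davidiuk and Ignatiev~\cite{DI} recently confirmed.

Jin and Tao further observed that the Fisher market for divisible goods is unsuitable here. Its equilibria are \emph{fractionally} Pareto-optimal, and this property is incompatible with EFX even for ratios $6$ and $3$. We ask whether the market for the indivisible goods themselves has equilibria, and how much fairness they give. Integrality of the ratios turns out to play a central role in this question too.

\subsection{Our Results}
We work with submodular utilities whose marginal values for agent $i$ lie in $\{a_i,b_i\}$, where $a_i>b_i>0$. If all ratios are integers, we prove the following.
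\begin{itemize}
\item A GMMS and Pareto-optimal allocation exists and can be computed in polynomial time (Theorem~\ref{thm:gmms}). This one allocation is therefore also MMS, PMMS and EFX.
\item A competitive equilibrium that allocates every good exists for all positive budget vectors outside finitely many hyperplanes. For any positive budgets, an equilibrium for an arbitrarily small perturbation of them can be computed in polynomial time (Theorem~\ref{thm:ce}).
\item For every initial allocation, the weak core contains a Pareto-optimal allocation (Theorem~\ref{thm:core}). This is an existence result only.
\end{itemize}
To our knowledge, all three statements are new even for additive utilities with a common integer ratio.

They follow from Theorem~\ref{thm:market}, which holds for arbitrary ratios. Normalize $b_i=1$. The theorem gives prices of at least $1$ at which all goods are sold, each agent leaves at most $1+\eta$ of her budget unspent, and each agent maximizes \emph{utility minus price} among the bundles she can afford. Here $\eta>0$ is as small as we wish.

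For fractional ratios, our algorithm misses each GMMS by less than one small good (Proposition~\ref{prop:gmms}). An exact guarantee is then impossible in general. For additive utilities with a common ratio $r\in(1,2)$, GMMS and Pareto-optimality are compatible if $1/(r-1)$ is an integer. For every other such $r$, there is a four-agent instance in which no PMMS allocation is Pareto-optimal (Theorem~\ref{thm:fractional}).

\subsection{Related Work}
\paragraph{Existential results.}
For additive personalized bi-valued utilities, MMS allocations were obtained for integer ratios by Ebadian, Peters and Shah~\cite{EPS}, and for all ratios by Zhang~\cite{Zhang}. Byrka, Malinka and Ponitka~\cite{BMP} obtained PMMS for integer ratios, without an efficiency guarantee. An epistemic relaxation of GMMS, in which each agent may rearrange the others' bundles before applying the test, is known for common values~\cite{FFNP} and for personalized values~\cite{EPMMS}. Lin, Wu and Zhou~\cite{LWZ} showed that maximum Nash welfare gives PMMS for a common integer ratio. They also showed that it gives $2/3$ of the GMMS, and that this factor is tight for that rule even with a common integer ratio. The weak core is nonempty for binary additive utilities~\cite{EGL} and binary assignment valuations~\cite{CN}. For recent work on generic equilibria, see also~\cite{Generic}.

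\paragraph{Computational results.}
Barman and Verma~\cite{BV} compute MMS allocations and partial PMMS allocations for matroid rank functions. Cousins, Viswanathan and Zick~\cite{CVZ} studied bi-valued submodular utilities and found the matroid representation that we use. For a common integer ratio they maximize Nash welfare in polynomial time. They show that the result gives $2/5$ of the MMS but need not be envy-free up to one good; see also~\cite{BiSub}.

\paragraph{Other related work.}
The closest technique is that of Davidiuk and Ignatiev~\cite{DI} for additive utilities. They also price large goods below their value, limit the number of small goods an agent receives, and use transfers that change the number of assigned goods by at most one. Their bundles may exceed the common price level by the price of a large good, which suffices for EFX. Our results need every agent's spending to lie within $1+\eta$ of her budget. Our prices follow the idea of highest Walrasian prices~\cite{GS}, and our algorithm uses Megiddo's parametric search~\cite{Megiddo}. Deriving share guarantees from prices goes back to Budish~\cite{Budish}, and adding a common dividend to all incomes is a standard device~\cite{MasColell}.

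\section{Preliminaries}
\label{sec:prelim}
Let $[k]=\{1,\dots,k\}$. There is a set $N=[n]$ of agents and a set $M$ of $m\ge1$ goods. An \emph{allocation} $\X=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles. Each utility $u_i:2^M\to\mathbb R$ is submodular, has $u_i(\emptyset)=0$, and satisfies $u_i(S\cup\{g\})-u_i(S)\in\{a_i,b_i\}$ for all $g\notin S$, where $a_i>b_i>0$. This is assumed throughout.

Scaling a utility affects none of the fairness and efficiency notions below, so we take the two values to be $r_i=a_i/b_i$ and $1$. Then
\[
u_i(S)=|S|+(r_i-1)\rho_i(S),
\]
where $\rho_i$ is submodular with marginal values in $\{0,1\}$, that is, a matroid rank function. A set $S$ is \emph{$i$-independent} if $\rho_i(S)=|S|$. In the additive case, $\rho_i(S)$ counts the goods of value $r_i$ in $S$. We call these goods \emph{large} for $i$ and the others \emph{small}. Let $R=\max_i r_i$. In statements about running time, all numerical inputs are rationals written in binary, and utilities are given by value oracles.

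An allocation is \emph{Pareto-optimal} if no allocation is weakly better for all agents and strictly better for one. Let $\mu_i(S,c)$ be the maximum of $\min_j u_i(Y_j)$ over the partitions $(Y_1,\dots,Y_c)$ of $S$. An allocation $\X$ is:
\begin{itemize}
\item \emph{GMMS} if $u_i(X_i)\ge\mu_i\bigl(\bigcup_{j\in C}X_j,|C|\bigr)$ whenever $i\in C\subseteq N$;
\item \emph{PMMS} if this holds whenever $|C|=2$;
\item \emph{EFX} if $u_i(X_i)\ge u_i(X_j\setminus\{g\})$ for all $i,j$ and $g\in X_j$.
\end{itemize}
PMMS implies EFX. Indeed, if EFX fails for $i,j,g$, then $i$ strictly prefers both $X_i\cup\{g\}$ and $X_j\setminus\{g\}$ to $X_i$.

For prices $p\in\mathbb R^M_{\ge0}$, write $p(S)=\sum_{g\in S}p_g$. The pair $(\X,p)$ is a \emph{competitive equilibrium} for budgets $\beta_1,\dots,\beta_n$ if, for each $i$, we have $p(X_i)\le\beta_i$, and $u_i(Y)>u_i(X_i)$ implies $p(Y)>\beta_i$.

Given an initial allocation $(\Omega_1,\dots,\Omega_n)$, an allocation $\X$ is in the \emph{weak core} if no nonempty group $C$ can divide $\bigcup_{i\in C}\Omega_i$ so that every member is strictly better off than in $\X$. Taking $|C|=1$ shows that nobody is then worse off than initially.

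\section{On Market Equilibria}
\label{sec:market}
The ratios in this section are arbitrary.

\begin{definition}[$\eta$-Equilibrium]
Let $\eta\in(0,1)$, let $B_1,\dots,B_n\ge0$ be budgets, let $\X$ be an allocation, and let $p_g\ge1$ for all $g$. A bundle $Y$ is \emph{affordable} for $i$ if $p(Y)<B_i$ or $p(Y)\le p(X_i)$. The pair $(\X,p)$ is an \emph{$\eta$-equilibrium} if, for every agent $i$,
\begin{itemize}
\item[(E1)] $B_i-1-\eta\le p(X_i)\le B_i$, and
\item[(E2)] $u_i(Y)-u_i(X_i)\le p(Y)-p(X_i)$ for every $Y$ that is affordable for $i$.
\end{itemize}
\end{definition}

Consider Jin and Tao's example, with additive values $(6,6,1,1)$ and $(3,3,1,1)$. Take prices $(3,3,1,1)$ and budgets $4$, and give each agent one large and one small good. This is an $\eta$-equilibrium. The first agent would like to trade her small good for a third of a large good, but she cannot afford a whole one.

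\begin{proposition}\label{prop:po}
The allocation of an $\eta$-equilibrium is Pareto-optimal.
\end{proposition}
\begin{proof}
Every bundle costing at most $p(X_i)$ is affordable for $i$. By (E2), $u_i(Y)\ge u_i(X_i)$ therefore implies $p(Y)\ge p(X_i)$, and $u_i(Y)>u_i(X_i)$ implies $p(Y)>p(X_i)$. The bundles of a Pareto-improvement would cost more than $p(M)$ in total.
\end{proof}

\begin{theorem}\label{thm:market}
Let $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] For all positive weights $w_1,\dots,w_n$ with $\max_iw_i=1$, there are $\tau\ge1/2$ and an $\eta$-equilibrium for the budgets $B_i=\tau w_i$. They can be computed in polynomial time.
\item[(b)] For every initial allocation $(\Omega_1,\dots,\Omega_n)$, there are $\tau\ge0$ and an $\eta$-equilibrium $(\X,p)$ for the budgets $B_i=p(\Omega_i)+\tau$.
\end{itemize}
\end{theorem}

Decreasing $\eta$ only strengthens the theorem. For the rest of this section, we assume that $\eta$ is smaller than the fractional part of every non-integer $r_i$.

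\subsection{Technical Overview}
Each agent buys a cheapest independent set, one good at a time, until the next good is too expensive for her value or her budget. She spends the remaining money on \emph{fillers}, which are goods of price $1$.

For fixed budgets, we find prices at which the independent sets are disjoint and contain every good priced above $1$. The number of fillers requested may still differ from the number of goods left, so we vary the parameter $\tau$. The total number of goods requested can jump as $\tau$ changes. The key step, Lemma~\ref{lem:interval}, shows that at a jump every intermediate integer is attained by some way of breaking ties. Hence the total can be made exactly $m$.

\subsection{Slots and Packings}
A \emph{slot} is a pair $(i,k)\in N\times[m]$. For a set $J$ of slots, let $J_i$ consist of the slots of agent $i$ in $J$. A \emph{$J$-packing} is a tuple of disjoint sets $(A_1,\dots,A_n)$ in which $A_i$ is $i$-independent and $|A_i|\le|J_i|$. Let $\nu(J)$ be the maximum of $\sum_i|A_i|$ over $J$-packings. The matroid union theorem~\cite[Chapter 42]{Schrijver}, applied to the truncated matroids, states that
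\begin{equation}\label{eq:union}
\nu(J)=\min_{Z\subseteq M}\Phi_J(Z),\qquad
\Phi_J(Z)=|M\setminus Z|+\sum_{i\in N}\min\{|J_i|,\rho_i(Z)\}.
\end{equation}
A maximum packing can be found in polynomial time. So can the inclusion-wise smallest minimizer of a submodular function~\cite[Chapter 45]{Schrijver}.

\begin{lemma}\label{lem:slots}
The function $\nu$ is the rank function of a matroid on the slots. Each $\Phi_J$ is submodular, and its smallest minimizer $Z(J)$ satisfies $Z(J)\subseteq Z(J')$ whenever $J'\subseteq J$. Also, $Z(\emptyset)=M$.
\end{lemma}
\begin{proof}
For all $J,J',Z,Z'$, we claim that
\begin{equation}\label{eq:cross}
\Phi_J(Z)+\Phi_{J'}(Z')\ge\Phi_{J\cup J'}(Z\cap Z')+\Phi_{J\cap J'}(Z\cup Z').
\end{equation}
The terms $|M\setminus\cdot\,|$ contribute equally to both sides. Consider the two minima of agent $i$ on the left. If both are attained by slot counts, use $|J_i|+|J'_i|=|J_i\cup J'_i|+|J_i\cap J'_i|$. If both are attained by ranks, use the submodularity of $\rho_i$. Otherwise their sum is at least $\rho_i(Z\cap Z')+|J_i\cap J'_i|$. This proves~\eqref{eq:cross}.

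Taking $Z,Z'$ to be minimizers shows that $\nu$ is submodular. It is also integral and monotone with $0\le\nu(J)\le|J|$, so it is a matroid rank function. Taking $J=J'$ shows that $\Phi_J$ is submodular. Taking $J'\subseteq J$, $Z=Z(J)$ and $Z'=Z(J')$ shows that $Z\cap Z'$ minimizes $\Phi_J$, so $Z\subseteq Z'$. Finally, $\Phi_\emptyset(Z)=|M\setminus Z|$.
\end{proof}

We call the independent sets of this matroid \emph{feasible}. Thus $I$ is feasible exactly when some $I$-packing has $|A_i|=|I_i|$ for all $i$.

\subsection{Bid\&Price\&Fill Method}
Fix budgets $B\ge0$ and prices $p\in[1,R]^M$, and write $M_\lambda=\{g:p_g\le\lambda\}$. Define
\[
q_i(k)=\min\{\lambda:\rho_i(M_\lambda)\ge k\},\qquad Q_i(k)=\sum_{j=1}^kq_i(j),
\]
with $q_i(k)=\infty$ if $k>\rho_i(M)$. The $j$-th cheapest good of any $i$-independent set costs at least $q_i(j)$. Hence such a set of size $k$ costs at least $Q_i(k)$. The finite values $q_i(k)$ are continuous in $p$.

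\paragraph{Bidding.}
The \emph{bid} of slot $(i,k)$ is
\[
\theta_i(k)=\min\Bigl\{r_i,\ \max_{0\le h<k}\frac{B_i-Q_i(h)}{k-h}\Bigr\},
\]
where terms with $Q_i(h)=\infty$ are omitted. Bids are nonnegative and continuous in $(p,B)$. Put
\[
\gamma_{ik}(\lambda)=\min_{0\le h<k}\bigl(Q_i(h)+(k-h)\lambda\bigr)=\lambda+\sum_{j<k}\min\{q_i(j),\lambda\}.
\]
The two expressions agree because $q_i$ is nondecreasing. By definition,
\begin{align}
\theta_i(k)\ge\lambda&\iff r_i\ge\lambda\ \text{ and }\ \gamma_{ik}(\lambda)\le B_i,\label{eq:ge}\\
\theta_i(k)\le\lambda&\iff r_i\le\lambda\ \text{ or }\ \gamma_{ik}(\lambda)\ge B_i.\label{eq:le}
\end{align}
For $\lambda\ge0$ we have $\gamma_{ik}(\lambda)\le\gamma_{i,k+1}(\lambda)$, so \eqref{eq:ge} gives $\theta_i(1)\ge\dots\ge\theta_i(m)$. Note also that $\gamma_{ik}(q_i(k))=Q_i(k)$ for $k\le\rho_i(M)$.

\paragraph{Pricing.}
Let $J(\lambda)$ be the set of slots whose bid exceeds $\lambda$. Define new prices by
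\[
G_g(p,B)=\min\{\lambda\ge1:g\in Z(J(\lambda))\}.
\]
The minimum is attained at $1$ or at a bid, and it is at most $R$ because $J(R)=\emptyset$. By Lemma~\ref{lem:slots}, for $\lambda\ge1$ the goods with new price at most $\lambda$ are exactly those in $Z(J(\lambda))$. We call $p$ \emph{consistent} with $B$ if $G(p,B)=p$.

\begin{lemma}\label{lem:prices}
The map $G$ is continuous. For each $B$ there is exactly one consistent price vector, and it can be found with at most $m$ evaluations of $G$.
\end{lemma}
\begin{proof}
If each bid changes by at most $\delta$, the new slot sets satisfy $J'(\lambda+\delta)\subseteq J(\lambda)$. By Lemma~\ref{lem:slots}, no coordinate of $G$ rises by more than $\delta$. By symmetry none falls by more than $\delta$, so $G$ is continuous. Brouwer's theorem now gives a consistent $p\in[1,R]^M$.

Consider the following procedure. Start with $F=\emptyset$ and $x_g=R$ for all $g$. In each round, compute $G(x,B)$ and let $\lambda$ be its smallest coordinate outside $F$. For every $g\notin F$ attaining this value, set $x_g=\lambda$ and add $g$ to $F$. Stop when $F=M$.

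Let $\lambda_1<\lambda_2<\cdots$ be the distinct coordinates of $p$. We show by induction that, before round $s$, we have $F=\{g:p_g<\lambda_s\}$ and $x=p$ on $F$. This holds for $s=1$. If it holds for $s$, then $\min\{x_g,\lambda_s\}=\min\{p_g,\lambda_s\}$ for every $g$. For $1\le\lambda\le\lambda_s$, the numbers $\min\{q_i(j),\lambda\}$ are thus the same under $x$ and $p$. By~\eqref{eq:le}, so is the set $J(\lambda)$. Hence $G_g(x,B)\le\lambda$ if and only if $p_g\le\lambda$. Round $s$ therefore fixes exactly the goods with $p_g=\lambda_s$, at that price.

The procedure outputs $p$ after at most $m$ rounds. Since $p$ was an arbitrary consistent vector, it is unique.
\end{proof}

Call a feasible set of slots \emph{optimal} if it maximizes the total weight, where slot $(i,k)$ has weight $\theta_i(k)-1$. An optimal set $I$ contains no bid below $1$. Since feasibility depends only on the sizes $|I_i|$, the bids in $I_i$ are $\theta_i(1),\dots,\theta_i(|I_i|)$ as a multiset.

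\begin{lemma}\label{lem:support}
Let $p$ be consistent with $B$, let $I$ be optimal, and let $(A_i)$ be an $I$-packing with $|A_i|=k_i:=|I_i|$ for all $i$. Then:
\begin{itemize}
\item[(a)] every good outside $\bigcup_iA_i$ has price $1$;
\item[(b)] $p(A_i)=Q_i(k_i)$;
\item[(c)] if $k_i\ge1$, then $q_i(k_i)\le\theta_i(k_i)$, and hence $q_i(k_i)\le r_i$ and $Q_i(k_i)\le B_i$;
\item[(d)] if $k_i<\rho_i(M)$, then $q_i(k_i+1)\ge\theta_i(k_i+1)$, and hence $q_i(k_i+1)\ge r_i$ or $Q_i(k_i+1)\ge B_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\lambda\ge1$ and let $K_i=|J(\lambda)_i|$. The set $I\cap J(\lambda)$ is a maximal feasible subset of $J(\lambda)$. Otherwise a slot of $J(\lambda)$ could be added to $I$, or exchanged for a slot with bid at most $\lambda$, and the weight would increase. Thus $\nu(J(\lambda))=\sum_i\min\{k_i,K_i\}$.

Choose any subsets $A'_i\subseteq A_i$ of size $\min\{k_i,K_i\}$. They form a maximum $J(\lambda)$-packing. By consistency $M_\lambda$ minimizes $\Phi_{J(\lambda)}$, so~\eqref{eq:union} forces
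\[
M\setminus M_\lambda\subseteq\bigcup_iA'_i
\qquad\text{and}\qquad
|A'_i\cap M_\lambda|=\min\{K_i,\rho_i(M_\lambda)\}\quad\text{for all }i.
\]
Taking $\lambda=1$ proves (a). If $k_i>K_i$, any given good of $A_i$ can be left out of $A'_i$. We conclude that
\begin{equation}\label{eq:cases}
k_i>K_i\ \Longrightarrow\ A_i\subseteq M_\lambda,\qquad
k_i\le K_i\ \Longrightarrow\ |A_i\cap M_\lambda|=\min\{K_i,\rho_i(M_\lambda)\}.
\end{equation}
In both cases $|A_i\cap M_\lambda|=\min\{k_i,\rho_i(M_\lambda)\}$. As $\lambda$ was arbitrary, the $j$-th cheapest good of $A_i$ costs $q_i(j)$. This proves (b).

For (c), take $\lambda=\theta_i(k_i)\ge1$. Then $K_i<k_i$, so $A_i\subseteq M_\lambda$ and $q_i(k_i)\le\lambda$. For (d), suppose that $\lambda=q_i(k_i+1)<\theta_i(k_i+1)$. Then $K_i$ and $\rho_i(M_\lambda)$ both exceed $k_i$, and~\eqref{eq:cases} gives $|A_i|>k_i$, a contradiction. The remaining claims follow from~\eqref{eq:ge}, \eqref{eq:le} and $\gamma_{ik}(q_i(k))=Q_i(k)$.
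\end{proof}

\paragraph{Filling.}
The money that agent $i$ spends on fillers after buying $k$ independent goods is at most
\[
y_i(k)=\max\{0,\ B_i-\eta-Q_i(k)\}.
\]

\begin{definition}[State]
A \emph{state} at $(p,B)$ is a pair $(I,s)$, where $I$ is optimal and each $s_i$ is a nonnegative integer with $y_i(k_i)-1\le s_i\le y_i(k_i)$ for $k_i=|I_i|$. Its \emph{total} is $T=\sum_i(k_i+s_i)$.
\end{definition}

States exist at every $(p,B)$, whether or not $p$ is consistent. They are defined by weak inequalities between continuous functions. Hence the set of points $(p,B)$ at which a given pair is a state is closed.

If $p$ is consistent, Lemma~\ref{lem:support} shows that the amounts $e_i=Q_i(k_i)+s_i$ satisfy
\begin{equation}\label{eq:spend}
B_i-1-\eta\le e_i\le B_i,\qquad \sum_ie_i=p(M)+T-m.
\end{equation}

\begin{lemma}\label{lem:clear}
If $p$ is consistent with $B$, a state with total $m$ yields an $\eta$-equilibrium for $B$ with prices $p$.
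\end{lemma}
\begin{proof}
Take a packing $(A_i)$ as in Lemma~\ref{lem:support}. Exactly $\sum_is_i$ goods remain, all of price $1$. Let $X_i$ consist of $A_i$ and $s_i$ of these goods. Then $p(X_i)=e_i$, so (E1) holds.

Let $\sigma(\ell)=\sum_{j\le\ell}(r_i-q_i(j))$. Since $u_i(X_i)\ge r_ik_i+s_i$, we have $u_i(X_i)-p(X_i)\ge\sigma(k_i)$. Let $Y$ be affordable, and let $Y'$ be a maximal $i$-independent subset of $Y$, of size $\ell$. All prices are at least $1$, so
\[
u_i(Y)-p(Y)=r_i\ell-p(Y')+|Y\setminus Y'|-p(Y\setminus Y')\le\sigma(\ell).
\]
It remains to show that $\sigma(\ell)\le\sigma(k_i)$. For $\ell\le k_i$, this follows from Lemma~\ref{lem:support}(c).

For $\ell>k_i$, we have $p(Y)\ge Q_i(k_i+1)>Q_i(k_i)$. If $p(Y)\le p(X_i)$, this forces $s_i\ge1$, and then $p(X_i)\le B_i-\eta$. So both cases of affordability give $Q_i(k_i+1)\le p(Y)<B_i$. By Lemma~\ref{lem:support}(d), $q_i(j)\ge r_i$ for all $j>k_i$, as required.
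\end{proof}

\begin{lemma}\label{lem:interval}
Let $p$ be consistent with $B$. Given two states at $(p,B)$ with totals $T\le m\le T'$, a state with total $m$ exists and can be found in polynomial time.
\end{lemma}
\begin{proof}
We join the two states by a short sequence of states in which consecutive totals differ by at most one.

Each $s_i$ is within one of $\lfloor y_i(k_i)\rfloor$. Treating the agents one at a time, we first move both states to $s_i=\lfloor y_i(k_i)\rfloor$, and we keep this rule whenever $I$ changes. Next we delete the slots with bid $1$ from both optimal sets, one at a time. What remains are two maximum-weight bases of the matroid restricted to $J(1)$. By the symmetric exchange property of bases, they are joined by at most $m$ exchanges of two slots with equal bids. Every set along the way is optimal, and each exchange can be found by trying all pairs.

Consider a step in which agent $i$ has $k$ slots on one side and $k+1$ on the other. The slot concerned has bid $q=\theta_i(k+1)$. Applying Lemma~\ref{lem:support}(c) to one side and (d) to the other gives
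\[
q_i(k+1)=q,\qquad Q_i(k+1)\le B_i,\qquad\text{and}\qquad \bigl(q=r_i\ \text{ or }\ Q_i(k+1)=B_i\bigr).
\]
Let $d_i=\lfloor y_i(k)\rfloor-\lfloor y_i(k+1)\rfloor$ be the number of fillers that the slot displaces. We have $y_i(k)\ge q-\eta$ and $y_i(k)-y_i(k+1)=\min\{y_i(k),q\}$. Therefore
\begin{equation}\label{eq:d}
\lfloor q-\eta\rfloor\le d_i\le\lceil q\rceil .
\end{equation}
If $q\ne r_i$, then $y_i(k)=q-\eta$ and $y_i(k+1)=0$, so $d_i=\lfloor q-\eta\rfloor$.

In a deletion we have $q=1<r_i$, so $d_i=0$ and the total changes by one. An exchange between two slots of the same agent leaves the total unchanged. An exchange between agents $i\ne j$ changes it by $|d_i-d_j|$. If $q\notin\{r_i,r_j\}$, then $d_i=d_j$. Otherwise $q$ is a ratio, and our assumption on $\eta$ gives $\lceil q\rceil-\lfloor q-\eta\rfloor=1$. Then $|d_i-d_j|\le1$ by~\eqref{eq:d}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:market}}
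By Lemmas~\ref{lem:clear} and~\ref{lem:interval}, it suffices to find budgets of the required form, consistent prices, and two states there with totals $T\le m\le T'$.

\subsubsection{Budgets Proportional to Weights}
Let $\mathsf{Eval}(\tau)$ be the following procedure. For $B=\tau w$, compute the consistent prices by Lemma~\ref{lem:prices}. Find an optimal $I$ by the greedy algorithm, breaking ties by index, and set $s_i=\lfloor y_i(k_i)\rfloor$. Let $T(\tau)$ be the total of this state.

At $\tau=1/2$, every $e_i$ is below $1$ by~\eqref{eq:spend}, so $T(\tau)=0$. At $\tau=mR+2$, an agent of weight $1$ has $e_i>mR\ge p(M)$, so $T(\tau)>m$ by~\eqref{eq:spend}.

Between these values, $\mathsf{Eval}$ uses $\tau$ only by forming affine functions of $\tau$ and making polynomially many comparisons between them. The matroid computations depend only on the outcomes of these comparisons, and the floors are found by binary search.

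The coefficients of these functions have polynomial bit length. Indeed, each price fixed in Lemma~\ref{lem:prices} is $1$, a ratio, or of the form $(\tau w_i-Q_i(h))/(k-h)$. Here $Q_i(h)$ is a sum of at most $m$ terms, each an earlier price or $R$. Each of the at most $m$ rounds therefore multiplies the common denominator by at most $m$, and the bound on the coefficients by at most $m+1$. The final bids and the values $y_i$ need one more such step.

Maintain $\tau^-<\tau^+$ with $T(\tau^-)\le m\le T(\tau^+)$, starting from the two values above. Simulate $\mathsf{Eval}$ for an unspecified $\tau\in(\tau^-,\tau^+)$. Whenever it compares two distinct affine functions that meet at a point $\tau'$ of this open interval, compute $T(\tau')$. Then replace one endpoint by $\tau'$ so as to keep the invariant. The comparison now has the same outcome throughout the open interval, and the simulation continues. This takes polynomially many calls to $\mathsf{Eval}$, at points of polynomial bit length.

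At the end, a single pair $(I,s)$ is a state for every $\tau\in(\tau^-,\tau^+)$, and the consistent prices are affine on this interval. By continuity of $G$, their limits at the endpoints are consistent. By uniqueness, these limits are the prices computed by $\mathsf{Eval}(\tau^-)$ and $\mathsf{Eval}(\tau^+)$. By closedness, $(I,s)$ is a state at both endpoints. If its total is at most $m$, pair it with the output of $\mathsf{Eval}(\tau^+)$. Otherwise pair it with the output of $\mathsf{Eval}(\tau^-)$.

This proves (a). For irrational data, the same finite argument proves existence.

\subsubsection{Budgets Determined by Endowments}
For $(p,\tau)\in[1,R]^M\times[0,2]$, let $B_i=p(\Omega_i)+\tau$. Let $H(p,\tau)$ be the convex hull of the totals of the states at $(p,B)$. Map $(p,\tau)$ to the set
\[
\{G(p,B)\}\times\bigl\{\min\{2,\max\{0,\tau+m-T\}\}:T\in H(p,\tau)\bigr\}.
\]
These sets are nonempty and convex. Only finitely many pairs $(I,s)$ occur as states on the domain, each on a closed set, so the correspondence has a closed graph. By Kakutani's theorem it has a fixed point $(p,\tau)$, witnessed by some $T\in H(p,\tau)$. In particular, $p$ is consistent with $B$.

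If $\tau=2$, the fixed point condition gives $T\le m$. But~\eqref{eq:spend} gives $\sum_ie_i>p(M)$ in every state, so every total exceeds $m$, a contradiction. If $\tau=0$, the condition gives $T\ge m$, while~\eqref{eq:spend} shows that every total is at most $m$. If $0<\tau<2$, the condition gives $T=m$ directly. Thus $m\in H(p,\tau)$, and the two required states exist. This proves (b). \qed

\section{On Fair and Pareto-Optimal Allocations}
\label{sec:fair}
We first apply Theorem~\ref{thm:market} with equal budgets. Recall that the smaller marginal value is normalized to $1$.

\begin{proposition}\label{prop:gmms}
For arbitrary ratios, there is a Pareto-optimal allocation $\X$, computable in polynomial time, such that
\[
u_i(X_i)>\mu_i\Bigl(\bigcup_{j\in C}X_j,|C|\Bigr)-1\qquad\text{whenever }i\in C\subseteq N.
\]
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:market}(a) with all weights $1$ and $\eta=1/(n+1)$. The allocation is Pareto-optimal by Proposition~\ref{prop:po}. Let $c=|C|$, take any partition of $\bigcup_{j\in C}X_j$ into $c$ parts, and let $Y$ be its cheapest part. Every $X_j$ costs at most $\tau$, so
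\[
p(Y)\le\frac{p(X_i)+(c-1)\tau}{c}.
\]
If $p(X_i)<\tau$, then $p(Y)<\tau$. If $p(X_i)=\tau$, then $p(Y)\le p(X_i)$. In either case $Y$ is affordable for $i$. By (E2) and (E1),
\[
u_i(Y)-u_i(X_i)\le\Bigl(1-\frac1c\Bigr)\bigl(\tau-p(X_i)\bigr)\le\Bigl(1-\frac1n\Bigr)(1+\eta)<1.\qedhere
\]
\end{proof}

\subsection{Special Case of Integer Ratios}
If $r_i$ is an integer, then $u_i$ is integer-valued, and an error smaller than $1$ vanishes. Proposition~\ref{prop:gmms} therefore gives the exact GMMS to every agent with an integer ratio, whatever the other ratios are. This proves our first exact result.

\begin{theorem}\label{thm:gmms}
If all ratios are integers, a GMMS and Pareto-optimal allocation exists and can be computed in polynomial time.
\end{theorem}

We next allow unequal budgets.

\begin{theorem}\label{thm:ce}
Suppose that all ratios are integers.
\begin{itemize}
\item[(a)] For every $w\in\mathbb R^n_{>0}$ and $\delta\in(0,1)$, there are budgets $\beta_i\in[(1-\delta)w_i,w_i]$ that admit a competitive equilibrium with a Pareto-optimal allocation. The budgets and the equilibrium can be computed in polynomial time.
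\item[(b)] There are finitely many hyperplanes in $\mathbb R^n$, depending on the utilities, such that every positive budget vector outside them admits a competitive equilibrium with a Pareto-optimal allocation.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Scale $w$ so that $\max_iw_i=1$, and apply Theorem~\ref{thm:market}(a) with $\eta=\delta\min_iw_i/4$. Put
\[
\beta'_i=\max\{p(X_i),\ \tau w_i-2\eta\}.
\]
Since $\tau\ge1/2$, we have $(1-\delta)\tau w_i\le\beta'_i\le\tau w_i$.

Suppose that $u_i(Y)>u_i(X_i)$, so the difference is at least $1$. If $Y$ is affordable, then (E2) and (E1) give $p(Y)\ge p(X_i)+1\ge\tau w_i-\eta$. If it is not, then $p(Y)\ge\tau w_i$ and $p(Y)>p(X_i)$. In both cases $p(Y)>\beta'_i$. Thus $(\X,p/\tau)$ is a competitive equilibrium for $\beta=\beta'/\tau$.

(b) For a Pareto-optimal allocation $\X$, let $D_{\X}$ be the set of budget vectors for which some prices make $\X$ a competitive equilibrium. The equilibrium conditions are finitely many weak or strict linear inequalities in $(p,\beta)$. By Fourier--Motzkin elimination, $D_{\X}$ is described by finitely many weak or strict linear inequalities in $\beta$.

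Take the hyperplanes of all the nonconstant inequalities, over all Pareto-optimal $\X$. They cut the positive orthant into open cells, and each $D_{\X}$ either contains a cell or misses it. By (a), the union of the sets $D_{\X}$ is dense in the orthant. It therefore meets every cell, and so contains every cell.
\end{proof}

Finally, we let the agents own the goods initially.

\begin{theorem}\label{thm:core}
If all ratios are integers, then for every initial allocation the weak core contains a Pareto-optimal allocation.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:market}(b) with $\eta=1/(n+1)$. Fix an agent $i$ and let $\Delta=p(\Omega_i)-p(X_i)$. Both allocations have total price $p(M)$, and $p(X_j)\le p(\Omega_j)+\tau$ for all $j$. Hence $\Delta\le(n-1)\tau$. By (E1), also $\Delta\le1+\eta-\tau$. Adding the first inequality to $n-1$ times the second gives
\[
\Delta\le\Bigl(1-\frac1n\Bigr)(1+\eta)<1.
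\]

Let $Y$ satisfy $p(Y)\le p(\Omega_i)$. If $\tau>0$, then $p(Y)<B_i$. If $\tau=0$, then $\Delta\le0$ and $p(Y)\le p(X_i)$. So $Y$ is affordable, and $u_i(Y)-u_i(X_i)\le\Delta<1$. By integrality, $u_i(Y)\le u_i(X_i)$.

Thus every bundle that $i$ strictly prefers to $X_i$ costs more than $p(\Omega_i)$. No group can supply such bundles to all its members from their endowments.
\end{proof}

\subsection{General Case of Fractional Ratios}
\label{sec:fractional}
The error in Proposition~\ref{prop:gmms} cannot be removed, even for additive agents with the same two values. Below ratio $2$, we determine exactly when it can.

\begin{theorem}\label{thm:fractional}
Fix $r\in(1,2)$, and consider additive instances with $r_i=r$ for all $i$.
\begin{itemize}
\item[(a)] If $1/(r-1)$ is not an integer, some instance with four agents has no PMMS and Pareto-optimal allocation.
\item[(b)] If $1/(r-1)$ is an integer, every instance has a GMMS and Pareto-optimal allocation.
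\end{itemize}
\end{theorem}

Put $\kappa=1/(r-1)>1$. We use the rescaled utilities $v_i(S)=\kappa u_i(S)=\kappa|S|+\rho_i(S)$.

The idea for (a) is that PMMS forces two identical agents to split their goods in one particular way. One of them then objects to any bundle larger than both of theirs. With two such pairs, the largest bundles of the pairs must have equal size, and we choose $m$ so that this is impossible.

\begin{instance}\label{ins:pairs}
Write $\kappa=k+\alpha$ with $k\ge1$ an integer and $0<\alpha<1$, and let $K=2k+1$. There are four agents and $m=8K+3$ goods. Of these, $K$ are large exactly for agents $1$ and $2$, and $K$ others are large exactly for agents $3$ and $4$. The rest are small for everyone.
\end{instance}

\begin{proof}[Proof of Theorem~\ref{thm:fractional}(a)]
Suppose that $\X$ is PMMS and Pareto-optimal in Instance~\ref{ins:pairs}. If $|X_i|\le K$, then $u_i(X_i)<2K$ and another agent has at least $2K+1$ goods, contradicting EFX. So every agent has at least $K+1$ goods, including one that is small for her.

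Each pair holds all of its own large goods. Otherwise one of its members could swap a small good for such a good, which is a Pareto-improvement. In particular, the bundles of the other pair contain only small goods in her eyes.

Within a pair, PMMS requires the split to minimize the difference between the two values. Suppose one bundle has $d\ge0$ more goods than the other and contains $\ell$ large goods. The difference is then $|\kappa d+2\ell-K|$.

\emph{The pair holds $2t$ goods.} For $d=0$ the difference is at least $1$, since $K$ is odd. For $d=2$ it is $|2\alpha-1+2\ell|$, which is below $1$ exactly when $\ell=0$. For $d\ge4$ it is at least $4\kappa-K>1$. The choice $d=2$, $\ell=0$ is available because $t\ge K+1$. So the sizes are $t+1$ and $t-1$, and the smaller bundle contains all $K$ large goods.

\emph{The pair holds $2t'+1$ goods.} For $d=1$ the difference is $|\alpha+2\ell-k-1|$. Its unique minimizer is $\ell=\lceil k/2\rceil$, with value $\alpha$ for odd $k$ and $1-\alpha$ for even $k$. This choice is available because $t'\ge K+1$. For $d\ge3$ the difference is at least $k-1+3\alpha$, which is larger. So the sizes are $t'+1$ and $t'$, and the smaller bundle contains at most $2k$ large goods.

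Since $m$ is odd, one pair holds $2t$ goods and the other holds $2t'+1$. Then $t+t'=4K+1$, so $t\ne t'$.

If $t>t'$, consider the agent with $t'$ goods in the odd pair, of which $\ell'\le2k$ are large. The other pair has a bundle of $t+1\ge t'+2$ goods. She can split its union with her own bundle into two parts, each with at least $t'+1$ goods and at least $\lfloor\ell'/2\rfloor$ large goods. Each part exceeds her value by at least $\kappa-k>0$.

If $t<t'$, consider the agent with $t-1$ goods in the even pair. The other pair has a bundle of $t'+1\ge t+2$ goods. She can split the union into a part with $t$ goods, $k+1$ of them large, and a part with at least $t+1$ goods, $k$ of them large. These parts exceed her value by $\kappa-k>0$ and by at least $2\kappa-k-1>0$.

Both cases contradict PMMS.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fractional}(b)]
Now each $v_i$ is integer-valued. Let $t=\lfloor m/n\rfloor$. Among the allocations whose bundles all have $t$ or $t+1$ goods, choose $\X$ to maximize $\sum_i\rho_i(X_i)$ and, subject to this, to minimize $\sum_iv_i(X_i)^2$.

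Call a good \emph{spare} if it is small for its holder. Draw an edge $i\to j$ if $X_j$ contains a good that is large for both agents. Let $U$ be the set of agents with a path, possibly of length zero, to an agent for whom some spare good is large.

No agent in $U$ holds a spare good. To see this, suppose that $i\in U$ holds a spare good $h$. Take a simple path from $i$ to an agent for whom a spare good $g$ is large. Along each edge, let the first agent take the corresponding good from the second, and let the last agent take $g$. If $g\ne h$, give $h$ to the former holder of $g$. All sizes are preserved and $\sum_j\rho_j(X_j)$ increases, a contradiction.

\emph{Pareto-optimality.} Give price $1$ to the spare goods and to the goods held by $U$, and price $r$ to all others. For $i\in U$, we have $u_i(Y)/r\le p(Y)$ for all $Y$, with equality at $X_i$. For $i\notin U$, every good that is large for $i$ has price $r$, so $u_i(Y)\le p(Y)$, again with equality at $X_i$. A Pareto-improvement would therefore cost more than $p(M)$.

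\emph{GMMS.} Fix $i\in C\subseteq N$ and a partition of $\bigcup_{j\in C}X_j$ into $|C|$ parts. We find a part that $i$ does not strictly prefer to $X_i$. Some part has at most $|X_i|$ goods, which settles the case where all of $X_i$ is large for $i$.

Otherwise $i$ holds a spare good, so $i\notin U$. No spare good is then large for $i$, and hence $v_i(X_j)\le v_j(X_j)$ for all $j$. Let $V=v_i(X_i)+1$. We claim that
\begin{equation}\label{eq:local}
\rho_i(X_j)\ge1\ \Longrightarrow\ v_i(X_j)\le V.
\end{equation}
If not, let $i$ swap her spare good for a good of $X_j$ that is large for her. She gains $1$, so by maximality $j$ loses $1$. Since $v_j(X_j)\ge v_i(X_i)+2$, the sum of squares decreases, a contradiction.

If $v_i(X_j)\le V$ for all $j$, the average value of a part is below $V$, and we are done. Otherwise~\eqref{eq:local} gives $\kappa(t+1)>V$. Thus $|X_i|=t$, and $\lambda=\rho_i(X_i)+1$ satisfies $\lambda<\kappa$ and $V=\kappa t+\lambda$. By~\eqref{eq:local}, the bundles of size $t+1$ contain no good that is large for $i$, and those of size $t$ contain at most $\lambda$.

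The additive function $f(S)=\lambda|S|+\rho_i(S)$ therefore has $f(X_j)\le\lambda(t+1)$ for all $j$, strictly for $j=i$. Some part $Y$ has $f(Y)<\lambda(t+1)$. Then $|Y|\le t$, and
\[
v_i(Y)=f(Y)+(\kappa-\lambda)|Y|<\lambda(t+1)+(\kappa-\lambda)t=V.
\]
By integrality, $v_i(Y)\le v_i(X_i)$.
\end{proof}

\section{Discussions and Future Work}
Jin and Tao showed that integer ratios make Pareto-optimality easy to recognize. We have shown that the same condition gives generic competitive equilibria, a nonempty weak core, and Pareto-optimal GMMS allocations, even without additivity.

The main question we leave open is whether PMMS or GMMS allocations exist for all fractional ratios once Pareto-optimality is dropped. By Theorem~\ref{thm:fractional}, no rule that always returns a Pareto-optimal allocation can prove this. That excludes maximizing any strictly increasing welfare function, even one tailored to the ratio. For a common non-integer ratio above $2$, we do not know whether PMMS and Pareto-optimality are compatible.

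We also do not know whether Theorems~\ref{thm:ce} and~\ref{thm:core} extend to fractional ratios. Finally, our proof of Theorem~\ref{thm:core} uses a fixed point in which budgets depend on prices, so Lemma~\ref{lem:prices} does not compute it. It would be interesting to find such an allocation in polynomial time.

\end{document}
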